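# The Logarithmic Price of Depth: Prior Complexity of Very Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the information-theoretic framework of Feder, Urbanke and Fogel, a target is easy to learn when the prior puts large mass near it, and *layering* is proposed as the reason why some targets are much easier than others. We ask what layers cost when the target does not need them. Consider leaky ReLU networks of fixed width and depth $\ell$, with i.i.d. Gaussian parameters. At one *critical scale* of the prior, every fixed nonconstant network has prior complexity $(\tfrac32+o(1))\log\ell$. At every other scale its complexity is of order $\ell$, the parameter count. The regret of the Bayesian mixture obeys matching bounds. At the critical scale we also prove a *coding theorem*: up to logarithmic terms, the prior complexity of any bounded target is polynomially equivalent to the size of the smallest network that approximates it. For Boolean targets it is polynomially equivalent to circuit size.

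## 1 Introduction

Feder, Urbanke and Fogel [1] measure the complexity of a target by the negative logarithm of the prior mass of its neighborhood. In their account an architecture succeeds when it has a *broad complexity range*, so that simple targets cost far less than the number of parameters. They attribute this breadth to layering. Their closing example is a ReLU network whose first layer is switched off. Its output is constant whatever the later layers do, so those layers are free.

That example does not require the later layers to carry any information. What happens when they must? Suppose the target needs three layers and the architecture has a million. The remaining layers have to pass a signal along without losing it, blowing it up or folding it. Setting each of them by hand costs a constant number of nats per layer. If this were the true price, the simplest nonconstant target would already cost a constant fraction of the parameter count.

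We show that this is the true price at every scale of the prior except one. At the exceptional scale, all redundant layers together cost $\frac32\log\ell$ nats, and the coefficient $\frac32$ is exact. The mixture can then learn a fixed teacher from $n$ samples as long as $\log \ell=o(n)$. At any other scale it needs $\ell=o(n)$.

We also prove the converse that an Occam's razor requires. The redundant layers do almost no free computation: a target with large prior mass is approximated by a small network. This makes one of the complexity proxies proposed in [1], the minimal number of neurons, valid in both directions.

Sections 3 and 4 state the results, and Section 5 explains the mechanism. Section 6 discusses earlier work. All proofs are in the appendices.

## 2 Setup, Prior Complexity, and Regret

Fix an input dimension $d\ge1$, a width $m\ge2$ and a slope $\alpha\in(0,1)$. Let $\phi(z)=\max\{z,\alpha z\}$, applied coordinatewise. A network of *depth* $\ell$ computes

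$$h_0=x,\qquad z_t=W_th_{t-1}+b_t,\qquad h_t=\phi(z_t)\in\mathbb R^m\quad(1\le t\le\ell),$$

and outputs the scalar $f_\theta(x)=W_{\ell+1}h_\ell+b_{\ell+1}$. It has $p_\ell=\Theta(\ell)$ parameters. Under the prior $w_\ell$, all weights and biases are independent $\mathcal N(0,\sigma^2)$.

The inputs follow an arbitrary distribution $P_X$ on the unit ball. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2(P_X)$. Under $P_f$, the label $y$ is $f(x)$ plus independent $\mathcal N(0,\frac12)$ noise, so $D_{\rm KL}(P_{f_0}\,\|\,P_f)=\|f-f_0\|^2$. The *prior complexity* of [1] is therefore

$$\mathrm{Comp}_\ell(f_0,\epsilon)=-\log w_\ell\{\theta:\|f_\theta-f_0\|\le\epsilon\}.$$

The cumulative log-loss regret of the Bayesian mixture over $n$ samples is

$$\mathcal R_{\ell,n}(f_0)=D_{\rm KL}\Big(P_{f_0}^n\,\Big\|\,\int P_{f_\theta}^n\,w_\ell(d\theta)\Big).$$

It satisfies Barron's bound ([2]; [1, Appendix C.1])

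$$\mathcal R_{\ell,n}(f_0)\le n\epsilon^2+\mathrm{Comp}_\ell(f_0,\epsilon).\tag{1}$$

**The critical scale.** The *gain* of a layer is $G=|\phi(\xi)|$, where $\xi\sim\mathcal N(0,\sigma^2I_m)$. Let $\sigma_*$ be the unique $\sigma$ for which

$$\mathbb E\log G=0.$$

This is the Lyapunov initialization of Kogler, Schwarz and Kittle [3]. The usual He scale is defined by $\mathbb EG^2=1$. By Jensen's inequality it is strictly smaller than $\sigma_*$.

Constants $c,C>0$ may change from line to line. They may depend on $d,m,\alpha,\sigma$ and on the objects fixed in a statement, but never on the depth $\ell$, the sample size or $\epsilon$.

## 3 The Price of Depth

At the critical scale, the deep prior contains a copy of every shallow prior.

**Theorem 1.** *Let $\sigma=\sigma_*$. Fix $k\ge1$ and a bounded Borel set $\mathcal K\subset\mathbb R^{p_k}$. There is $c>0$ such that, for all $\ell\ge k+2$ and all Borel sets $\mathcal A$ of continuous functions on the unit ball,*

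$$w_\ell\{\theta:f_\theta\in\mathcal A\}\ \ge\ c\,\ell^{-3/2}\,w_k\{\theta\in\mathcal K:f_\theta\in\mathcal A\}.$$

The simulation is exact, so the price of the extra layers does not grow with the accuracy or the sample size. The next theorem shows that both the exponent and the scale are forced.

**Theorem 2.** *Fix a target $f_0$ that is computed by a network of depth $k$ and is not $P_X$-almost surely constant. There is $\epsilon_0>0$ such that the following hold for all $\ell\ge k+2$, $n\ge1$ and $0<\epsilon\le\epsilon_0$.*

*(a) Let $\sigma=\sigma_*$ and $\Lambda_\ell=\frac32\log\ell-3\log\log\ell$. Then*

$$\Lambda_\ell-C\ \le\ \mathrm{Comp}_\ell(f_0,\epsilon)\ \le\ \tfrac32\log\ell+p_k\log\tfrac1\epsilon+C,\tag{2}$$

$$\min\{\Lambda_\ell,\,cn\}-C\ \le\ \mathcal R_{\ell,n}(f_0)\ \le\ \tfrac32\log\ell+\tfrac{p_k}2\log n+C.\tag{3}$$

*(b) Let $\sigma\ne\sigma_*$. Then $\kappa=-\log\min_{|s|\le1}\mathbb EG^s$ is positive, and (2) and (3) hold with $\Lambda_\ell=\kappa\ell$ and with $C\ell$ in place of $\frac32\log\ell$.*

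The lower bounds in (3) concern the regret itself, and not only the estimate (1). The regret per sample tends to zero if and only if $\log\ell=o(n)$ at the critical scale, and if and only if $\ell=o(n)$ at any other. In the upper bound, the coefficient of $\log n$ counts only the parameters of the teacher.

Theorem 1 is proved in Appendix B and Theorem 2 in Appendix D.

## 4 Model Complexity and Network Size

We now let the target vary. Let $\mathrm{Depth}(f_0,\epsilon)\ge1$ be the least depth of a width-$m$ network $f$ that has all parameters in $[-2,2]$ and satisfies $\|f-f_0\|\le\epsilon$. It is infinite if there is no such network. Since the width is fixed, it is proportional to the minimal number of neurons.

**Theorem 3.** *Let $\sigma=\sigma_*$. There is $C=C(d,m,\alpha)$ such that the following hold for every $P_X$, every measurable $f_0$ with $|f_0|\le1$, every $0<\epsilon\le1$ and every $\ell\ge3$.*

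*(a) If $k=\mathrm{Depth}(f_0,\epsilon)\le\ell-5$, then*

$$\mathrm{Comp}_\ell(f_0,2\epsilon)\le\tfrac32\log\ell+Ck\big(k+\log\tfrac1\epsilon\big).$$

*(b) Conversely,*

$$\mathrm{Depth}(f_0,2\epsilon)\le C\big(\mathrm{Comp}_\ell(f_0,\epsilon)+\log\tfrac\ell\epsilon\big)^4.$$

The depth of the architecture enters both bounds only through its logarithm.

For Boolean functions, network size can be replaced by circuit size. Take $d=1$ and identify $x\in\{0,1\}^\nu$ with the number $\sum_ix_i2^{-i}$. Let $P_X$ be uniform on these points and put $\epsilon_\nu=2^{-\nu/2}/6$. An $L^2$ error of $2\epsilon_\nu$ then implies an error of at most $\frac13$ at every input. Let $\mathrm{Size}(g)$ be the least number of nodes, inputs included, in a NAND circuit for $g$.

**Corollary 4.** *Let $\sigma=\sigma_*$ and $m\ge10$. There is a polynomial $\Pi$, depending only on $m$ and $\alpha$, such that every $g:\{0,1\}^\nu\to\{0,1\}$ satisfies*

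$$\mathrm{Comp}_\ell(g,\epsilon_\nu)\le\tfrac32\log\ell+\Pi(\mathrm{Size}(g))\qquad\text{for }\ell\ge\Pi(\mathrm{Size}(g)),$$

$$\mathrm{Size}(g)\le\Pi\big(\mathrm{Comp}_\ell(g,\epsilon_\nu)+\log\ell+\nu\big)\qquad\text{for }\ell\ge3.$$

For example, take $\ell=2^\nu$. A family of Boolean functions then has polynomial prior complexity exactly when it has polynomial-size circuits. Theorem 3 and Corollary 4 are proved in Appendix E.

## 5 The Role of the Redundant Layers

This section gives intuition only.

**Why $\frac32$?** The logarithm of the signal amplitude performs a random walk with steps $\log G$. Each layer also adds a bias of order one. If the walk falls far below zero, the biases swamp the signal, and later amplification enlarges both together. If the walk ends far above zero, the output is too large. The walk must therefore stay positive and return to its starting level. Such an excursion has probability of order $\ell^{-3/2}$ without drift, and exponentially small probability with drift.

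**Why is the signal not distorted?** During the excursion the activations are so large that the biases hardly matter. The images of different inputs line up along one ray, and $\phi$ is linear on each ray. A constant fraction of the excursions are thus exactly affine on the data. The redundant layers act as a wire, although no individual layer is close to the identity.

**Why is there no free computation?** A layer acts nonlinearly on two inputs only if their activation patterns differ. At the critical scale, the number of such layers has an exponential tail, uniformly in the depth (Proposition 9). Most layers can therefore be replaced by affine maps and merged with their neighbors.

## 6 Our Contributions and Relation to Prior Work

**Main contributions.**

1. **The price of depth.** Redundant layers cost $(\frac32+o(1))\log\ell$ at the critical scale and $\Theta(\ell)$ at every other scale, with matching regret bounds.
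2. **Exact simulation.** The critical deep prior dominates every shallow prior on bounded parameter sets, at a loss of $\ell^{-3/2}$.
3. **A coding theorem.** Prior complexity and network size are polynomially equivalent, even when the architecture is exponentially deeper than necessary.

**Relation to prior work.**

*Prior mass of simple networks.* That redundant parameters give simple functions large mass is shown in [1, 4, 5]. Buzaglo et al. [5] treat a narrow teacher of the same depth as the student, with a bound that sums over all layers. Nagayasu and Watanabe [6] bound the coefficient of $\log n$ in the free energy of a deep ReLU network independently of the size of the student. Their result is asymptotic in $n$ at fixed depth, so the cost studied here lies inside its remainder term. Hanin and Zlokapa [7] compute the evidence of deep linear networks exactly. We know of no earlier bound, sublinear in the depth, on the prior complexity of a nonconstant target in a fixed-width rectifier network.

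*Simplicity bias.* A relation between prior probability and descriptional complexity was proposed, with empirical support, in [8, 9]. The closest theorem is due to Vaintrob and Hänni [10]. They relate prior cost to network size in both directions at fixed depth, for mean-field networks of growing width. Theorem 3 treats the opposite regime, by a different mechanism. Jacot [11] and Musat [12] relate weight norms, rather than prior mass, to circuit size and to Kolmogorov complexity.

*Signal propagation.* Kogler, Schwarz and Kittle [3] identify $\sigma_*$ and prove limit theorems for one input in a bias-free network. They propose drawing $O(\sqrt\ell)$ networks to find one whose output has order one. Proposition 10 shows that about $\ell^{3/2}$ draws are needed once biases are present and two inputs must be told apart. For the plain ReLU, see [13] on the collapse of angles and [14] on the information cost of depth.

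*Tools.* The sign symmetry in Appendix A comes from Hanin and Nica [15]. Using the biases for anti-concentration follows Hanin and Rolnick [16]. Lemma 7(b) is a relative of the local contraction found by Babillot, Bougerol and Elie [17] for critical affine recursions. The random walk estimates are classical [18, 19, 20].

**Scope and limitations.** The output is scalar, the prior is Gaussian, and the constants depend on the width. The plain ReLU, $\alpha=0$, is excluded. The bounds in Theorem 2(a) differ by a term of order $\log\log\ell$, and the exponents in Theorem 3 are not optimized. The results concern the Bayesian mixture and say nothing about computing it efficiently.

## Appendix A. Random Layers – Details

We use an infinite sequence of independent layers and regard $f_\theta$ as the first coordinate of $z_{\ell+1}$. We write $\phi'(z)$ for the diagonal matrix of slopes and $|u\wedge v|$ for the area spanned by $u$ and $v$. The vectors $\xi,\zeta$ are independent $\mathcal N(0,\sigma^2I_m)$.

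Since $\alpha|\xi|\le G\le|\xi|$ and $m\ge2$, we have $\mathbb EG^s<\infty$ for all $s\ge-1$. The variable $\log G$ has a positive density and finite moments of all orders.

### A.1 Random walks

Let $S_0=0$, and let $S_t$ have i.i.d. centered increments of finite positive variance. We use two published estimates ([18]; [19, Section 2]). For all $a,b\ge0$ and $n\ge0$,

$$\mathbb P\big(\min_{t\le n}S_t\ge-a\big)\le C(1+a)(1+n)^{-1/2},\tag{4}$$

$$\mathbb P\big(\min_{t\le n}S_t\ge-a,\ \ a+S_n\in[b,b+1]\big)\le C(1+a)(1+b)(1+n)^{-3/2}.\tag{5}$$

If the increments have a positive density, the local limit theorem [20] gives $\mathbb P(S_n\in[0,1])\ge cn^{-1/2}$ for $n\ge1$. When $S_n\ge0$, shifting the increments cyclically to start after a minimum makes all partial sums nonnegative. Hence the event $\mathcal E_n=\{\min_{t\le n}S_t\ge0,\ S_n\le1\}$ satisfies

$$\mathbb P(\mathcal E_n)\ge\tfrac1n\,\mathbb P(S_n\in[0,1])\ge cn^{-3/2}.\tag{6}$$

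### A.2 Sign symmetry

**Lemma 5.** *(a) Let $(u_i,v_i)_{i\le m}$ be independent centered Gaussian pairs, with $u_i\ne0$ almost surely and $v\sim\mathcal N(0,\sigma^2I_m)$. Then $|\phi'(u)v|$ has the law of $G$.*

*(b) The variable $A=|\phi'(\xi)\xi\wedge\phi'(\xi)\zeta|/G^2$ satisfies $\mathbb EA=1$ and $\mathbb E\sqrt A<1$.*

*Proof.* Multiply each pair $(u_i,v_i)$ by an independent random sign. This preserves the law of $(u,v)$. For each fixed diagonal $D$ it also preserves the values $|Du|$, $|Dv|$ and $|Du\wedge Dv|$. The new slopes are uniform on $\{\alpha,1\}^m$ and independent of the original pair. So we may replace $\phi'(u)$ by an independent uniform $D$. The law of $|Dv|$ does not involve $u$, and taking $u=v$ proves (a).

For (b), given $D$, the law of the $m\times2$ matrix $D[\xi\ \zeta]$ is invariant under rotations on the right. Given its singular values $a,b>0$, the variable $A$ is therefore distributed as $ab/(a^2\cos^2t+b^2\sin^2t)$ with $t$ uniform on the circle. This has mean one. Since $A$ is not constant, $\mathbb E\sqrt A<1$. ∎

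Fix an input, and let a dot denote the derivative along a fixed nonzero vector $v$. By Lemma 5(a), $\log(|\dot h_t|/|v|)$ is a random walk with steps distributed as $\log G$. Put $\Gamma_{t,i,j}=|\partial z_{t,i}/\partial b_j|$ for $1\le j\le t$. The chain rule gives $|\dot z_{t,i}|\le\Gamma_{t,i,j}|\dot z_j|$.

**Lemma 6.** *There is a $\sigma$-field $\mathcal G$ for which all $\Gamma_{t,i,j}$ and $|\dot z_{t,i}|$ are measurable, and given which $|z_{t,i}|$ is the modulus of a Gaussian of variance $\sigma^2\sum_{j\le t}\Gamma_{t,i,j}^2$. In particular, for $\lambda>0$,*

$$\mathbb P\big(|z_{t,i}|\le\lambda\Gamma_{t,i,j}\big)\le\frac\lambda\sigma,\qquad \mathbb P\big(|z_{t,i}|\le\lambda|\dot z_{t,i}|\ \big|\ \mathcal G\big)\le\frac\lambda\sigma\min_{1\le j\le t}|\dot z_j|.\tag{7}$$

*Proof.* Let $E_t$, $t\ge1$, be independent uniform diagonal sign matrices, and let $E_0=I$. Put

$$\hat W_t=E_tW_tE_{t-1},\qquad \hat b_t=E_tb_t,\qquad \hat z_t=E_tz_t,\qquad D_t=\phi'(z_t).$$

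Then $\hat z_1=\hat W_1x+\hat b_1$ and $\hat z_{t+1}=\hat W_{t+1}D_t\hat z_t+\hat b_{t+1}$.

Given the earlier layers and $E_1,\dots,E_t$, the pair $(\hat W_t,\hat b_t)$ has the prior law. Given the earlier layers, the earlier signs and this pair, $D_t=\phi'(E_t\hat z_t)$ is uniform. So all the $\hat W_t$, $\hat b_t$ and $D_t$ are independent. Let $\mathcal G$ be generated by the $\hat W_t$ and the $D_t$. Given $\mathcal G$, each $\hat z_{t,i}$ is affine in the Gaussian biases, with the stated variance. ∎

### A.3 Nearby inputs

Two inputs *split* in layer $t$ if their preactivations $z_t$ and $z_t'$ have different sign patterns.

**Lemma 7.** *Let two inputs in $\mathbb R^d$ or $\mathbb R^m$ be at distance $\delta$. The following hold uniformly in their position.*

*(a) Let $K\ge1$. With probability at least $1-CKn\delta$, we have $K|z'_{t,i}-z_{t,i}|<|z_{t,i}|$ for all $i$ and all $t\le n$. In particular, none of these layers is a split.*

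*(b) If $\sigma=\sigma_*$, there is $\delta_0>0$ such that for $\delta\le\delta_0$ the inputs never split, with probability at least $\frac12$.*

*Proof.* Differentiate along the difference of the inputs. If $|\dot z_{t,i}|<|z_{t,i}|$ for all $i$ and all $t\le n$, induction shows that $z_t'=z_t+\dot z_t$, with the same signs as $z_t$. Part (a) now follows from (7) and $\mathbb E|\dot z_1|\le C\delta$.

For (b), write $|\dot h_j|=\delta e^{S_j}$, so that $|\dot z_j|\le\delta e^{S_j}/\alpha$. By (7), the probability of a split is at most

$$\mathbb E\min\Big\{1,\ C\delta\sum_{t\ge1}\exp\big(\min_{1\le j\le t}S_j\big)\Big\}.$$

Apply (4) with $a=n^{1/4}$ along $n=2^i$. By Borel–Cantelli, $\min_{j\le t}S_j\le-(t/2)^{1/4}$ for all large $t$. The series is thus almost surely finite, and the expectation tends to zero with $\delta$. ∎

## Appendix B. The Role of the Redundant Layers – Details

**Lemma 8.** *Let $\sigma=\sigma_*$ and fix $R\ge1$. Let $f$ be a random network of depth $n+1\ge2$ on the input space $\mathbb R^m$. There is $c>0$ such that, for all $n$ and all Borel sets $B\subset\{(u,u_0)\in\mathbb R^m\times\mathbb R:|u|,|u_0|\le R\}$,*

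$$\mathbb P\big(\exists(u,u_0)\in B:\ f(y)=u^\top y+u_0\text{ for all }|y|\le R\big)\ge c\,n^{-3/2}\,\mathrm{Leb}(B).$$

*For $\sigma\ne\sigma_*$ the same holds with $e^{-Cn}$ in place of $n^{-3/2}$.*

*Proof.* Set aside the first hidden layer and the output layer. Number the other layers $1,\dots,n$, and let $H$ be the map they compute. Put $v_0=(1,\dots,1)/\sqrt m$, and let $\mathbb B$ be the unit $\ell_1$ ball. Steps 1–3 show that, for a constant $T>\sqrt m$, with probability at least $cn^{-3/2}$,

$$H\text{ is affine on }Tv_0+\mathbb B,\qquad |H|\le C\text{ there},\qquad|\partial_{v_0}H|\ge1.\tag{8}$$

**Step 1: coordinates along a ray.** Define

$$v_t=\phi(W_tv_{t-1}),\qquad D_t=\phi'(W_tv_{t-1}),\qquad S_t=\log|v_t|.$$

Define affine maps by $a_0(y)=y$ and $a_t(y)=D_t(W_ta_{t-1}(y)+b_t)$. Fix a vertex $y$ of $\mathbb B$ and write $a_t=\tau_tv_t+a_t^\perp$ with $a_t^\perp\perp v_t$. Put

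$$q_t=(1+|a_t^\perp|^2)^{1/2},\qquad\rho_t=q_te^{-S_t},\qquad\xi_t=\frac{W_tv_{t-1}}{|v_{t-1}|},\qquad\zeta_t=\frac{W_ta_{t-1}^\perp+b_t}{q_{t-1}}.$$

The vectors $(v_{t-1},0)$ and $(a_{t-1}^\perp,1)$ are orthogonal, so the pairs $(\xi_t,\zeta_t)$ are i.i.d. copies of $(\xi,\zeta)$. Let $G_t$ and $A_t$ be the corresponding copies of $G$ and $A$, and let $Y_t=\max_i|\zeta_{t,i}/\xi_{t,i}|$. Then $S_t-S_{t-1}=\log G_t$, and

$$W_ta_{t-1}+b_t=|v_{t-1}|(\tau_{t-1}\xi_t+\rho_{t-1}\zeta_t),\qquad a_t=\tau_{t-1}v_t+q_{t-1}D_t\zeta_t.$$

Projecting the second identity onto $v_t$ and onto its orthogonal complement gives

$$|\tau_t-\tau_{t-1}|\le\rho_{t-1}Y_t,\qquad\rho_t\le e^{-S_t}+\rho_{t-1}A_t.$$

Also $|\tau_0|\le1$ and $\rho_0\le2$. Hence, for all $i$ and all $t\le n$,

$$|(W_ta_{t-1}+b_t)_i|\le(1+\Sigma)\,|(W_tv_{t-1})_i|,\qquad \Sigma=2\sum_{0\le j<t\le n}e^{-S_j}A_{j+1}\cdots A_{t-1}Y_t.\tag{9}$$

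**Step 2: $\Sigma$ is tight on an excursion.** We bound $\mathbb E[\sqrt\Sigma;\mathcal E_n]$ by summing the square roots of the terms. Fix $j<t$. By (5), given the first $t$ layers, the probability of completing the excursion is at most

$$C(1+n-t)^{-3/2}(1+S_j)\Big(1+\sum_{i=j+1}^t|\log G_i|\Big).$$

Put $\gamma=\mathbb E\sqrt A<1$. We have $\mathbb EY_t^{3/4}<\infty$. Independence and Hölder's inequality give

$$\mathbb E\Big[\Big(1+\sum_{i=j+1}^t|\log G_i|\Big)(A_{j+1}\cdots A_{t-1}Y_t)^{1/2}\Big]\le C(t-j)\gamma^{t-j}.$$

By (5) again, $\mathbb E[(1+S_j)e^{-S_j/2};\ \min_{i\le j}S_i\ge0]\le C(1+j)^{-3/2}$. Therefore

$$\mathbb E[\sqrt\Sigma;\mathcal E_n]\le C\sum_{j<t}(1+j)^{-3/2}\,(t-j)\gamma^{t-j}\,(1+n-t)^{-3/2}\le Cn^{-3/2}.$$

The last inequality holds because each factor is summable, and one of $j$, $t-j$ and $n-t$ is at least $n/3$.

**Step 3: no neuron changes sign.** Use (6) and Markov's inequality. For a large constant $T$, with probability at least $cn^{-3/2}$, the event $\mathcal E_n$ holds and $1+\Sigma<T$ at all $2m$ vertices. By convexity, (9) then gives

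$$|(W_ta_{t-1}(y)+b_t)_i|<T|(W_tv_{t-1})_i|\qquad\text{for all }y\in\mathbb B.$$

By induction, the input $Tv_0+y$ has slopes $D_t$ and activations $Tv_t+a_t(y)$ in every layer. Thus $H$ is affine on $Tv_0+\mathbb B$, with $|H|\le2T|v_n|$ and $\partial_{v_0}H=v_n$. Since $0\le S_n\le1$, this proves (8).

**Step 4: the two outer layers.** Condition on middle layers that satisfy (8). On $Tv_0+\mathbb B$ write $H(y)=My+H_0$, where $M$ and $H_0$ are bounded and $|Mv_0|\ge1$. Let $(W,b)$ be the first layer, let $(g^\top,b')$ be the output layer, and put $\mu=M^\top g$. With probability at least $c$,

$$|g|\le C\qquad\text{and}\qquad 4R^2\sqrt m\le|\mu|\le C.$$

Given $g$, decompose $W=\mu u^\top/|\mu|^2+W^\perp$ with $u=W^\top\mu$. The two parts are independent. With probability at least $c$, we have $\|W^\perp\|_{\rm op}\le1/(4R\sqrt m)$ and $|b-Tv_0|\le1/(2\sqrt m)$.

If in addition $|u|\le R$, then $Wy+b\in Tv_0+\mathbb B$ for all $|y|\le R$. This set lies in the positive orthant, where $\phi$ is the identity. So

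$$f(y)=u^\top y+u_0,\qquad u_0=\mu^\top b+g^\top H_0+b'.$$

Given $g$, $W^\perp$ and $b$, we have $u\sim\mathcal N(0,\sigma^2|\mu|^2I)$, and $u_0$ is an independent Gaussian with bounded mean and variance $\sigma^2$. Their joint density is bounded below on $\{|u|,|u_0|\le R\}$. This proves the first claim.

**Other scales.** Property (8) defines a set of parameters whose probability at scale $\sigma_*$ is at least $cn^{-3/2}$. By a Chernoff bound, for large $C$, at least half of this probability is carried by parameters of squared norm at most $Cn$. There the density at scale $\sigma$ is at least $e^{-Cn}$ times the density at scale $\sigma_*$. Step 4 works at every scale. ∎

*Proof of Theorem 1.* Choose $R$ so that, for parameters in $\mathcal K$, the output weights, the output bias and $h_k(x)$ have norm at most $R$ whenever $|x|\le1$. Condition on the first $k$ layers. Apply Lemma 8 to the remaining ones, taking for $B$ the set of output layers that complete the first $k$ layers to some $\theta\in\mathcal K$ with $f_\theta\in\mathcal A$. Lebesgue measure dominates a constant multiple of the Gaussian law of an output layer. Integrating over the first $k$ layers gives the claim. ∎

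For $\sigma\ne\sigma_*$, the same proof gives Theorem 1 with $e^{-C\ell}$ in place of $\ell^{-3/2}$.

## Appendix C. Two Inputs in an Infinitely Deep Network

For a pair of activations $(h,h')$, put $r=|(h,1)|$, $r'=|(h',1)|$ and $L=\log(r/r')$. Let $\omega$ be the angle between $(h,1)$ and $(h',1)$. Let $N_t$ count the splits in the first $t$ layers, and let $N=N_\infty$.

**Proposition 9.** *Let $\sigma=\sigma_*$. Uniformly over pairs of inputs in the unit ball,*

$$\mathbb P(N\ge k)+\mathbb P\big(\sup_t|L_t|\ge k\big)\le Ce^{-ck}.$$

*Proof.* A subscript $+$ denotes a value after one more layer. Expectations in Steps 1 and 2 are conditional on the current pair. The next preactivations are $r\xi$ and $r'\xi'$, where $\xi'=\xi\cos\omega+\zeta\sin\omega$. Put $G'=|\phi(\xi')|$ and $Z=\log(G/G')$, and let $J$ indicate a split. The pair $(\xi,\xi')$ is exchangeable, so $Z$ is symmetric.

**Step 1: one-layer estimates.** Each neuron splits with probability $\omega/\pi$. Also $e^{|Z|}-1\le|G-G'|(1/G+1/G')$ and $|G-G'|\le\omega(|\xi|+|\zeta|)$. Exchangeability and $G\ge\alpha|\xi|$ give

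$$\omega/\pi\le\mathbb EJ\le m\omega/\pi,\qquad\mathbb E[e^{|Z|}-1]\le C\omega.\tag{10}$$

Let $\psi(u)=\frac12\log(1+e^{2u})$, so that $1-\psi'(u)=(1+e^{2u})^{-1}$. Then

$$L_+=\psi(\log rG)-\psi(\log r'G'),\qquad|L_+|\le|L+Z|.\tag{11}$$

Let $\omega^\circ$ be the angle between $\phi(\xi)$ and $\phi(\xi')$. These vectors are joined by the path $\phi(\xi\cos u+\zeta\sin u)$, $0\le u\le\omega$. At each $u$, its direction moves with a speed distributed as $A$. So $\mathbb E\omega^\circ\le\omega$.

For $0<\omega\le\pi$, the event $\omega^\circ<\omega$ has positive probability. For $\omega<\pi$ this holds because $(\xi,\xi')$ has full support. For $\omega=\pi$ the event occurs whenever $\xi$ has coordinates of both signs. Since $\sqrt x\le(1+x)/2$, with equality only at $x=1$, we get $\mathbb E\sqrt{\omega^\circ/\omega}<1$.

The variables $\sqrt{\omega^\circ/\omega}$ are bounded in $L^2$. Their expectation is therefore continuous on $(0,\pi]$ and tends to $\mathbb E\sqrt A<1$ as $\omega\to0$. By compactness,

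$$\mathbb E\omega^\circ\le\omega,\qquad \mathbb E\sqrt{\omega^\circ}\le(1-c)\sqrt\omega.\tag{12}$$

The angle between $(h_+,1)$ and $(h_+,0)$ is at most $1/(rG)$, so

$$\sqrt{\omega_+}\le\sqrt{\omega^\circ}+(rG)^{-1/2}+(r'G')^{-1/2}.\tag{13}$$

Put $\varrho=r^{-1/2}+r'^{-1/2}$. As $r\to\infty$, the quantity $r^{1/2}\,\mathbb Er_+^{-1/2}=\mathbb E(G^2+r^{-2})^{-1/4}$ increases to $\mathbb EG^{-1/2}$. This limit exceeds one because $\mathbb E\log G=0$. Hence there is $\bar r\ge2$ such that, with $I=\mathbf 1\{\min(r,r')\le\bar r\}$,

$$(1+c)\varrho-4I\le\mathbb E\varrho_+\le C\varrho.\tag{14}$$

**Step 2: a potential.** Put $g=\sqrt\omega+\varrho$ and $\Psi=\sqrt\omega-K_1\varrho$. For $K_1$ large, (12)–(14) give constants $c_0,C_0>0$ with

$$\mathbb E\Psi_+-\Psi\le-3c_0g+C_0I.$$

We cancel the last term using the contraction of $L$. Choose $M\geq1$ so that the event $B=\{1/M\le G,G'\le M\}$ has probability at least $\frac12$. Put

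$$c_1=(1+e^2\bar r^2M^2)^{-1},\qquad K_2=4C_0/c_1,\qquad F(u)=(u^2+K_3^2)^{1/2}.$$

We have $F''\le1/K_3$, $\mathbb EZ=0$ and $\mathbb EZ^2\le Cg$. So we can fix $K_3$ with $K_2\,\mathbb E[F(L+Z)-F(L)]\le c_0g$. By (10) we can also fix $c_2>0$ with $c_2\mathbb EJ\le c_0g$. Define

$$L_0=K_3+2\log M+2,\qquad\mathcal C=\{(h,h'):I=1,\ |L|\le L_0\}.$$

Here $L_0$ is a constant. The set $\mathcal C$ is bounded and contains every pair of inputs from the unit ball.

Outside $\mathcal C$ we have

$$F(L_+)\le F(L+Z)-\tfrac{c_1}2I\mathbf 1_B.\tag{15}$$

When $I\mathbf 1_B=0$, this is (11). Otherwise assume by symmetry that $L>L_0$. Then $r'G'\le\bar rM$ and $L+Z\ge K_3+2$. Integrating $1-\psi'$ over $[\log r'G',\ 1+\log r'G']$ gives $0\le L_+\le L+Z-c_1$. Since $F'\ge\frac12$ on $[K_3,\infty)$, (15) follows.

Let $\Phi=\Psi+K_2F(L)$. Outside $\mathcal C$, (15) gives $\Phi_+-\Phi+c_2J\le V$, where

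$$V=\Psi_+-\Psi+K_2[F(L+Z)-F(L)]-2C_0I\mathbf 1_B+c_2J,\qquad\mathbb EV\le-c_0g.$$

Moreover $|V|\le K_2|Z|+V'$, where $V'=|\Psi_+|+|\Psi|+2C_0I+c_2J$. The variable $V'$ is bounded, and $\mathbb EV'\le Cg$ by Step 1 and $I\le\bar r^{1/2}\varrho$. For $0<\lambda\le1/(2K_2)$, it follows that

$$\mathbb E[V^2e^{\lambda|V|}]\le C\,\mathbb E[e^{|Z|}-1+V']\le Cg.$$

Hence $\mathbb Ee^{\lambda V}\le1-\lambda c_0g+C\lambda^2g\le1$ for all small $\lambda$.

So $\exp(\lambda\Phi_t+\lambda c_2N_t)$ is a supermartingale until the hitting time $\tau\le\infty$ of $\mathcal C$. Since $-C\le\Phi\le C+K_2|L|$, every starting pair satisfies

$$\mathbb E\,e^{\lambda c_2N_\tau}\le Ce^{\lambda K_2|L|}\qquad\text{for all small }\lambda>0.\tag{16}$$

**Step 3: growth of $L$ requires splits.** For a small $\lambda_1\in(0,1)$, (10) gives, conditionally on any pair,

$$\mathbb Ee^{\lambda_1|Z|-J}\le\mathbb Ee^{-J}+\lambda_1\mathbb E[e^{|Z|}-1]\le1-\frac\omega{2\pi}+C\lambda_1\omega\le1.$$

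By (11),

$$\exp(\lambda_1|L_t|-N_t)\quad\text{is a supermartingale.}\tag{17}$$

**Step 4: rounds.** Start in $\mathcal C$. Let $\tau_1$ be the first layer $t\ge2$ that is a split. A *round* ends at the first time $t\ge\tau_1$ at which the pair is in $\mathcal C$. It need not end.

Since $\mathcal C$ is bounded, the first layer brings the pair within distance $\delta_0$ with probability bounded below. By Lemma 7(b), the round ends with probability at most $1-p$, for a constant $p>0$.

Let $N'$ be the number of splits in the round. We have $N_{\tau_1}\le2$, so (17) gives $\mathbb E[e^{\lambda_1|L_{\tau_1}|};\tau_1<\infty]\le C$. Applying (16) at time $\tau_1$, with $\lambda K_2\le\lambda_1$, gives $\mathbb Ee^{\lambda c_2N'}\le C$. By Hölder's inequality, for small $\eta>0$,

$$\mathbb E[e^{\eta\lambda c_2N'};\ \text{the round ends}]\le C^\eta(1-p)^{1-\eta}<1.$$

These bounds are uniform on $\mathcal C$. Summing over the number of completed rounds, with the strong Markov property, gives $\mathbb Ee^{\eta\lambda c_2N}\le C$.

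Finally, the maximal inequality for (17) shows that $\sup_t(\lambda_1|L_t|-N_t)$ has an exponential tail. Hence so does $\sup_t|L_t|$. ∎

We will use the following consequence of the definition of a split. For distinct inputs, $\Delta_t=h_t'-h_t$ is almost surely nonzero. By Lemma 5(a),

$$S_t=\sum_{j=1}^t\log\frac{|\phi'(z_j)W_j\Delta_{j-1}|}{|\Delta_{j-1}|}$$

is a random walk with steps distributed as $\log G$. Without a split, $\Delta_j=\phi'(z_j)W_j\Delta_{j-1}$. With a split, the norms of the two sides differ by a factor of at most $1/\alpha$. So for all $s\le t$,

$$\Big|\log\frac{|\Delta_t|}{|\Delta_s|}-(S_t-S_s)\Big|\le N\log\frac1\alpha.\tag{18}$$

## Appendix D. The Price of Depth – Details

Fix $K\ge1$. Say that $f$ *resolves* $(x,x')$ if $|f(x)|\le K$, $|f(x')|\le K$ and $|f(x)-f(x')|\ge1/K$.

**Proposition 10.** *Let $\ell\ge3$, and let $\Lambda_\ell$ be as in Theorem 2. Uniformly over $x,x'$ in the unit ball,*

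$$w_\ell\{\theta:f_\theta\text{ resolves }(x,x')\}\le Ce^{-\Lambda_\ell}.$$

*Proof at the critical scale.* We may assume $x\ne x'$. The probability that $f_\theta$ resolves the pair while one of the following holds is $O(\ell^{-2})$.

- *$|\Delta_t|\le\ell^{-3}$ for some $0\le t\le\ell$.* Apply Lemma 7(a) at the first such time, with $K^2$ in place of $K$. Its conclusion $K^2|f_\theta(x)-f_\theta(x')|<|f_\theta(x)|$ rules out resolving the pair.
- *$|\Delta_\ell|\ge\ell^2$.* Given the hidden layers, $f_\theta(x)-f_\theta(x')$ is $\mathcal N(0,\sigma^2|\Delta_\ell|^2)$. It must lie in $[-2K,2K]$.
- *$N\ge C\log\ell$.* This is Proposition 9.

If none of these holds, (18) gives $\min_{t\le\ell}S_t\ge-C\log\ell$ and $S_\ell\le C\log\ell$. Summing (5) over integers $b\le C\log\ell$ bounds the probability of this event by $C\ell^{-3/2}(\log\ell)^3$.

*Proof at other scales.* The derivative of $\mathbb EG^s$ at $s=0$ is $\mathbb E\log G\ne0$, so $\kappa>0$. It suffices to prove the bound $C(\mathbb EG^s)^\ell$ for each $s\in[-1,1]$.

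Let $s\le0$. We have $r_t\ge1$ and $r_t\ge G_tr_{t-1}$, with i.i.d. gains $G_t$. Given the hidden layers, $f_\theta(x)$ is $\mathcal N(0,\sigma^2r_\ell^2)$. So

$$\mathbb P(|f_\theta(x)|\le K)\le C\,\mathbb Er_\ell^{-1}\le C\,\mathbb Er_\ell^{s}\le C(\mathbb EG^s)^\ell.$$

Let $s\ge0$, and write $f=f_\theta$. If $f$ resolves the pair, then $\arctan f$ changes by at least a constant along the segment from $x$ to $x'$. This change is at most the integral of $|\dot f|/(1+f^2)$. At each point of the segment, Lemma 6 gives $\mathbb E[(1+f^2)^{-1}\mid\mathcal G]\le\min\{1,C/\Gamma_{\ell+1,1,1}\}$. Hence

$$\mathbb E\frac{|\dot f|}{1+f^2}\le C\,\mathbb E\min\{|\dot f|,|\dot z_1|\}\le C\,\mathbb E\big[|\dot f|^s|\dot z_1|^{1-s}\big]\le C(\mathbb EG^s)^{\ell-1}.$$

Markov's inequality completes the proof. ∎

*Proof of Theorem 2.*

**Upper bounds.** The map $\theta\mapsto f_\theta$ is locally Lipschitz in the uniform norm on the unit ball. Let $\mathcal K$ be the unit ball around the parameters of $f_0$. Then $w_k\{\theta\in\mathcal K:\|f_\theta-f_0\|\le\epsilon\}\ge c\epsilon^{p_k}$ for all $\epsilon\le1$. Theorem 1, or its off-critical version, gives the upper bound in (2) for all such $\epsilon$. Taking $\epsilon=n^{-1/2}$ in (1) gives the upper bound in (3).

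**A test.** We construct one bounded statistic that separates $f_0$ from every function that resolves few pairs. Let $\varphi(u)$ be the mean of $\tanh y$ for $y\sim\mathcal N(u,\frac12)$. It is strictly increasing, $1$-Lipschitz and bounded by one. Put

$$\chi(x)=\tfrac12\big(\varphi(f_0(x))-\mathbb E\varphi(f_0)\big),\qquad6\gamma=\tfrac12\mathrm{Var}\,\varphi(f_0)>0.$$

Choose $K\ge1/\gamma$ with $8P_{f_0}(|y|>K)\le\gamma$, and define

$$U(x,y)=\chi(x)\tanh y-8\cdot\mathbf 1\{|y|>K\}.$$

Then $|U|\le9$ and $\mathbb E_{f_0}U\ge5\gamma$.

Let $\mathrm{res}(f)$ be the probability that $f$ resolves two independent inputs $x,x'$. Since $\chi$ has mean zero and $|\chi|\le1$,

$$\mathbb E_f[\chi(x)\tanh y]=\mathbb E\big[\chi(x)\big(\varphi(f(x))-\varphi(f(x'))\big)\big]\le\tfrac1K+2\,\mathrm{res}(f)+4P_X(|f|>K).$$

Also $P_f(|y|>K)\ge\frac12P_X(|f|>K)$. So $\mathbb E_fU\le3\gamma$ for every $f$ outside $\mathcal U=\{f:\mathrm{res}(f)>\gamma\}$. By Proposition 10 and Markov's inequality, the prior mass of $\mathcal U$ is at most $Ce^{-\Lambda_\ell}$.

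**Lower bounds.** Pinsker's inequality gives $|\mathbb E_fU-\mathbb E_{f_0}U|\le9\sqrt2\,\|f-f_0\|$. So the ball of radius $\epsilon_0=\gamma/7$ around $f_0$ lies in $\mathcal U$. This proves the lower bound in (2).

For (3), consider the event $\frac1n\sum_iU(x_i,y_i)\ge4\gamma$. By Hoeffding's inequality, its probability is at least $1-e^{-cn}$ under $P_{f_0}^n$ and at most $Ce^{-\Lambda_\ell}+e^{-cn}$ under the mixture. The data processing inequality gives

$$\mathcal R_{\ell,n}(f_0)\ge(1-e^{-cn})\big(\min\{\Lambda_\ell,cn\}-C\big)-\log2.$$

Since $cne^{-cn}\le1$, the lower bound in (3) follows. ∎

## Appendix E. Model Complexity and Network Size – Details

### E.1 Clipping and rescaling

Two neurons can copy a scalar or take its positive part:

$$u=\frac{\phi(u)-\phi(-u)}{1+\alpha},\qquad u_+=\frac{\phi(u)+\alpha\phi(-u)}{1-\alpha^2}.$$

So two extra layers *clip* the output to $[-1,1]$, through the formula $1-(2-(u+1)_+)_+$. If $|f_0|\le1$, clipping does not increase the error at any input.

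A network of depth $j$ whose parameters are bounded by $2^q$, with $q\ge1$ an integer, can be *rescaled* to have parameters in $[-2,2]$ and depth at most $j+q(j+1)$. Divide $W_t$ by $2^q$ and $b_t$ by $2^{qt}$. By homogeneity, this divides the output by $2^{q(j+1)}$. Then append $q(j+1)$ layers, each of which copies the output and doubles it.

### E.2 Proof of Theorem 3(a)

Take an approximating network of depth $k$, clip it, and append one copying layer. The result has depth $k+3$ and parameters bounded by $C$. Its last hidden layer and its output weights have norm at most $\sqrt2$, and its output bias is zero.

Changing every parameter by at most $\eta\le1$ changes the last hidden layer and the output by at most $C^k\eta$ on the unit ball. Take $\eta=\epsilon C^{-k}$. The first $k+3$ layers lie in the resulting box with prior probability at least $(c\eta)^{Ck}$. Apply Lemma 8 to the remaining layers, with $R=3$ and with $B$ the box of radius $\eta$ around the output layer. This gives

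$$w_\ell\{\|f_\theta-f_0\|\le2\epsilon\}\ge c\,\ell^{-3/2}(c\eta)^{Ck}.$$

Taking logarithms proves the claim. ∎

### E.3 Proof of Theorem 3(b)

Assume that $\mathrm{Comp}_\ell(f_0,\epsilon)$ is finite, and let $k\ge\log\ell$ be an integer. We compare each input $x$ with the reference input $0$. Unprimed quantities refer to the reference input.

Call $t\in\{0,\dots,\ell-1\}$ *low* if $r_t\le e^{C_2k}$. Let $\mathcal T$ consist of the first $C_3k^3+1$ low times, or of all low times if there are fewer. The constants $C_2$ and $C_3\in\mathbb N$ are chosen below. Layer $t+1$ is *kept* if $t\in\mathcal T$. The kept layers do not depend on $x$, and they include layer 1.

Steps 1 and 2 show that, for each fixed $x$ in the unit ball,

$$\mathbb P\big(0\text{ and }x\text{ split in a layer }t\le\ell\text{ that is not kept}\big)\le Ce^{-k}.\tag{19}$$

We may assume $x\ne0$. By Proposition 9 there is $C_1$ such that the event

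$$\Omega=\{N\le C_1k,\ \sup_t|L_t|\le C_1k\}$$

has probability at least $1-Ce^{-k}$.

**Step 1: splits occur only after low times.** Put $H_t=\sqrt{\omega_t}\,r_t^\beta$. By (12) and the Cauchy–Schwarz inequality, for a small $\beta\in(0,\frac12]$,

$$\mathbb E\big[\sqrt{\omega^\circ}(1+G)^\beta\big]\le\sqrt\omega\,\Big(1-c+\big(\mathbb E[((1+G)^\beta-1)^2]\big)^{1/2}\Big)\le\sqrt\omega.$$

Combining this with (13) and $r_+\le r(1+G)$ gives

$$\mathbb E[H_{t+1}\mid\text{first }t\text{ layers}]\le H_t+Ce^{|L_t|}.$$

Let $\Omega_t=\{|L_j|\le C_1k\text{ for all }j<t\}$. By induction, $\mathbb E[H_t;\Omega_t]\le C\ell e^{C_1k}$ for $t\le\ell$.

If $t$ is not low, the conditional probability of a split in layer $t+1$ is at most $C\sqrt{\omega_t}\le CH_te^{-\beta C_2k}$. Take $C_2=(C_1+3)/\beta$ and sum over $t$. The probability that $\Omega$ holds and some split follows a time that is not low is at most $C\ell^2e^{-3k}\le Ce^{-k}$.

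**Step 2: splits stop after $C_3k^3$ low times.** Let $t_j$ be low time number $jk^2+1$, for $0\le j\le C_3k$. These are stopping times, and $t_{j+1}\ge t_j+k^2$. On $\Omega$,

$$|\Delta_{t_j}|\le r_{t_j}+r'_{t_j}\le2e^{(C_1+C_2)k}.$$

By (18) there is $C_4$ such that, on $\Omega$, the event $S_{t_j+k^2}-S_{t_j}\le-C_4k$ implies $|\Delta_{t_j+k^2}|\le e^{-2k}$.

Given the past at time $t_j$, this event has probability at least a constant $p>0$. For large $k$ this is the central limit theorem, and for small $k$ it holds because $\log G$ has a positive density. Choose $C_3$ with $(1-p)^{C_3}\le e^{-1}$.

Suppose that $\Omega$ holds and that $\mathcal T$ has its full size. Except on an event of probability $e^{-k}$, we then have $|\Delta_t|\le e^{-2k}$ for some $t\le\max\mathcal T$. By Lemma 7(a), the probability of a split between the first such time and layer $\ell$ is at most $C\ell e^{-2k}\le Ce^{-k}$. If $\mathcal T$ does not have its full size, it contains every low time. Together with Step 1, this proves (19).

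**Step 3: merging layers.** In each layer that is not kept, replace $\phi$ by the fixed matrix $\phi'(z_t)$ of the reference input. Then merge consecutive affine maps. The resulting network $\bar f$ has depth at most $C_3k^3+1$. It equals $f_\theta$ at every $x$ that splits from $0$ only in kept layers. By (19) and Markov's inequality, with probability at least $1-Ce^{-k/2}$,

$$P_X(\bar f\ne f_\theta)\le e^{-k/2}.\tag{20}$$

**Step 4: bounding the merged parameters.** Each of the following fails with probability at most $Ce^{-k}$.

1. All original parameters are bounded by $e^k$. This follows from Chebyshev's inequality.
2. $\Gamma_{t,i,j}\le e^{3k}|z_{t,i}|$ for all $i$ and all $j\le t\le\ell+1$. This follows from (7).
3. If $\|f_\theta-f_0\|\le\epsilon$, then $r_\ell\le e^{C_2k}$.

To see the third, fix $x$. If $r_\ell>e^{C_2k}$ and $|L_\ell|\le C_1k$, then $r'_\ell\ge e^{3k}$. Hence $\mathbb P(r_\ell>e^{C_2k},\ |f_\theta(x)|\le4)\le Ce^{-k}$. Now integrate over $x$, noting that $\|f_\theta-f_0\|\le1$ implies $P_X(|f_\theta|\le4)\ge\frac34$.

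Assume that all three statements hold and that $\|f_\theta-f_0\|\le\epsilon$. Let $j$ be a kept layer. Let $t$ be the next kept layer, or $t=\ell+1$ if there is none. Then $r_{j-1},r_{t-1}\le e^{C_2k}$, so $|h_j|$ and $|z_t|$ are at most $e^{Ck}$.

The merged matrix from $h_j$ to $z_t$ is $(\partial z_t/\partial b_{j+1})W_{j+1}$. Its entries are at most $e^{Ck}$ by the first two statements. The merged bias is $z_t$ minus this matrix applied to $h_j$. So all parameters of $\bar f$ are bounded by $e^{Ck}$.

**Step 5: conclusion.** For a large constant $C_5$, take

$$k=\big\lceil2\,\mathrm{Comp}_\ell(f_0,\epsilon)+\log\ell+4\log\tfrac1\epsilon+C_5\big\rceil.$$

The total failure probability $Ce^{-k/2}$ is then smaller than $w_\ell\{\|f_\theta-f_0\|\le\epsilon\}$. So some $\theta$ in this set satisfies (20) and the conclusion of Step 4.

Clip the corresponding $\bar f$. Its squared error is at most $\epsilon^2+4e^{-k/2}\le4\epsilon^2$. It has depth $O(k^3)$ and parameters bounded by $e^{Ck}$. Rescaling gives a network with parameters in $[-2,2]$ and depth $O(k^4)$. ∎

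### E.4 Proof of Corollary 4

By Theorem 3, it suffices to convert between circuits and networks at polynomial cost.

*From networks to circuits.* Suppose a network of depth $j$, with parameters in $[-2,2]$, is within $2\epsilon_\nu$ of $g$. It is then within $\frac13$ of $g$ at every input. Activations and rounding errors grow by at most a constant factor per layer. So fixed-point arithmetic with $O(j+\nu)$ bits evaluates the network with error below $\frac16$. Comparing the result with $\frac12$ gives a circuit for $g$ of size polynomial in $j+\nu$.

*From circuits to networks.* Let $q=\mathrm{Size}(g)$. Order the nodes topologically, with the inputs first. Store their values as the binary digits of one register, which initially equals $x$. If $s\in[0,1)$ is a multiple of $2^{-q}$, its leading digit is

$$\beta(s)=\big(2^q(s-\tfrac12)+1\big)_+-\big(2^q(s-\tfrac12)\big)_+,$$

and $s\mapsto2s-\beta(s)$ shifts its digits.

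To evaluate a gate, copy the register into $s$ and scan its digits, adding the two operands to an accumulator $a$ that starts at zero. Then write $1-(a-1)_+$ into the next digit of the register. A final scan reads the output node.

Each layer needs five positive-part neurons: one each for the register, $s$ and $a$, and two for $\beta$. Ten leaky neurons therefore suffice. The network computes $g$ exactly, has depth $O(q^2)$, and has parameters bounded by $C2^q$. Rescaling gives $\mathrm{Depth}(g,\epsilon_\nu/2)=O(q^3)$. ∎
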